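\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{braket}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Sparsity-dependent Lower Bound for Quantum\\
Linear System Solvers from One Hidden Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum linear system (QLS) solver prepares a state proportional to the solution of $Ax=b$ by querying the matrix $A$.
At constant error it needs $\Omega(\kappa\sqrt{s})$ queries, where $\kappa$ is the condition number and $s$ is the sparsity of $A$.
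Existing proofs of this bound either encode a sequence of search problems in a history state, or spread one search problem over a block built from an expander graph.
We show that hiding a single entry of a triangular matrix is enough.
The entry has $\Theta(\kappa^2 s)$ possible positions, and the solution state is concentrated on the row that contains it.
The bound then follows from the hybrid argument for unstructured search, which we include.
The proof uses only the triangle and Cauchy--Schwarz inequalities, and it applies to every constant error below the trivial threshold $\sqrt2$.
\end{abstract}

\section{Introduction}

Query lower bounds tell us which costs of an algorithm cannot be avoided, and a simple hard instance also tells us why.
In the quantum linear system (QLS) problem of Harrow, Hassidim and Lloyd~\cite{HHL}, the task is to prepare the normalized solution of $Ax=b$ to within error $\epsilon$.
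The cost depends on $\epsilon$, on the condition number $\kappa$ of $A$, and on its sparsity $s$.

The main theorem of Mori, Kikuchi, Benedetti and Rosenkranz~\cite[Theorem 2]{MKBR} states that $\Omega(\kappa\sqrt s)$ queries are necessary at constant error.
Their argument uses a clock register to encode the parity of $\Theta(\kappa)$ search problems of size $\Theta(s)$, and takes the hardness of that parity from the composition theorem for quantum query complexity~\cite{Reichardt}.\footnote{In the version dated January 26, 2026, this argument needs a repair. The series in its Eq.~(4.8) carries the weights $3^{-t}$, but the resulting factors $3^{-n}$ and $3^{-2n}$ are missing from the second and third clock segments. With them, the probability in its Eq.~(4.9) is exponentially small in $n$. The statement of the theorem is unaffected.}
Patel~\cite{Patel}, Bravo-Prieto, Harrow and Kothari~\cite{BHK}, and Berry, Rawat, Simon and Low~\cite{BRSL} later proved the optimal joint bound $\Omega(\kappa\sqrt s\log(1/\epsilon))$.
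They combine history states with lower bounds for computing a parity of searches with small advantage.

A second line of work uses just one search problem.
Orsucci and Dunjko~\cite[Section 3]{OD} obtained $\Omega(\kappa)$ by placing it on the diagonal of $A$.
The result closest to ours is due to Dong and Fan~\cite[Proposition 3.1]{DF}, who obtained $\Omega(\kappa\sqrt s)$, even for positive-definite matrices, from one marked item among $\Theta(\kappa^2s)$.
Their mark selects a block and a permutation inside it.
To control the spectrum, they multiply the permutation on both sides by the 21st power of a walk on an expander supplied by Friedman's theorem.
They then simulate each matrix query by several search queries.

The purpose of this note is to give a simpler proof.
It is based on the equations
\begin{align}
\label{eq:idea}
    y_i=1,\qquad \frac{z_{i,j}}{\kappa}=\delta_{(i,j),w}\,y_i,
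\end{align}
where $i$ takes about $\kappa^2$ values, $j$ takes about $s$ values, and the pair $w$ is unknown.
Their matrix has sparsity $O(s)$ and condition number $O(\kappa)$, and $w$ marks just one of its entries.
Yet $z_w=\kappa$ weighs as much in the solution as all the $y_i$ together.
A solver therefore finds $w$ among about $\kappa^2s$ candidates, which takes $\Omega(\kappa\sqrt s)$ queries.
No clock, composition theorem or expander is involved, and no oracle has to be simulated.

The use of a single search over $\Theta(\kappa^2 s)$ items, and the device of adding small entries to fix the support, already appear in Ref.~\cite{DF}.
Wang~\cite[Section VI]{Wang} hid a single entry to get a lower bound in $\kappa$ for regression, and Ref.~\cite[Section 2.1]{BHK} observes that locating one large entry in a row costs $\Omega(\sqrt s)$ queries.
The hybrid argument is that of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV}.
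Our contribution is the instance, in which one entry accounts for the whole product $\kappa\sqrt s$.

Section~\ref{sec:prelim} fixes the model and recalls the hybrid argument.
Section~\ref{sec:main} proves the lower bound, and Section~\ref{sec:discussion} comments on its scope.
Appendix~\ref{app:pd}, which the main proof does not use, gives a positive-definite variant.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]:=\{1,\dots,n\}$ and use $\delta$ for the Kronecker delta.
The symbol $\norm{\cdot}$ means the Euclidean norm of a vector or the spectral norm of a matrix.
The problem and the access model are those of Ref.~\cite{MKBR}.

\begin{problem}[Quantum Linear System]
\label{prob:qls}
    The input is a state $\ket b$ and an invertible $N\times N$ matrix $A$ with $\norm{A}\,\norm{A^{-1}}\le\kappa$, no row or column of which has more than $s$ non-zero entries.
    The output is a state $\ket{\tilde x}$ with $\norm{\ket{\tilde x}-\ket x}\le\epsilon$, where $\ket x:=A^{-1}\ket b/\norm{A^{-1}\ket b}$.
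\end{problem}

\begin{definition}[Sparse-matrix oracles]
\label{def:oracles}
    The matrix is accessed through the unitaries
    \begin{align}
        \mathcal P_A^{\rm pos}:\ket{p,\nu}\mapsto\ket{p,q(p,\nu)},
        \qquad
        \mathcal P_A^{\rm val}:\ket{p,q,a}\mapsto\ket{p,q,a\oplus A_{p,q}}.
    \end{align}
    For $\nu\in[s]$, the index $q(p,\nu)$ locates the $\nu$-th non-zero entry of row $p$, or a zero entry once the non-zero ones are exhausted.
    Entries are encoded as bit strings of a fixed length.
\end{definition}

Controlled and inverse queries are allowed, and preparing $\ket b$ is free.
The only fact we need about quantum algorithms is the optimality of Grover search.
We state and prove it directly for the value oracle.

\begin{lemma}[Hybrid argument \cite{BBBV}]
\label{lem:hybrid}
    Let $A_0$ be a matrix.
    For each $w$ in a finite set $W$, let $A_w$ agree with $A_0$ outside a set $S_w$ of positions, where the sets $S_w$ are pairwise disjoint.
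    Suppose that, for every $w$, an algorithm making $T$ queries to $\mathcal P^{\rm val}_{A_w}$ outputs $w$ with probability at least $\alpha^2$.
    Then $2T+1\ge\alpha\sqrt{|W|}$.
\end{lemma}

\begin{proof}
Defer all measurements to the end.
Let $\mathcal O_w$ and $\mathcal O_0$ be the controlled value oracles of $A_w$ and $A_0$, which are their own inverses, and let $\ket{\psi_w}$ and $\ket{\psi_0}$ be the corresponding final states.
Let $\ket{\phi_t}$ be the state just before the $t$-th query in the run with $\mathcal O_0$.
Exchanging the oracles one query at a time gives
\begin{align}
    \ket{\psi_w}-\ket{\psi_0}=\sum_{t=1}^T V_{w,t}\,(\mathcal O_w-\mathcal O_0)\ket{\phi_t},
\end{align}
where the unitary $V_{w,t}$ is the part of the circuit after the $t$-th query, run with $\mathcal O_w$.
Let $\Pi_w$ project onto the query addresses in $S_w$, and let $Q_w$ project onto the output $w$.
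Since $\mathcal O_w-\mathcal O_0=(\mathcal O_w-\mathcal O_0)\Pi_w$, we have
\begin{align}
\label{eq:hybrid}
    \alpha\le\norm{Q_w\ket{\psi_w}}\le\norm{Q_w\ket{\psi_0}}+2\sum_{t=1}^T\norm{\Pi_w\ket{\phi_t}}.
\end{align}
The $Q_w$ are mutually orthogonal, and so are the $\Pi_w$.
By Cauchy--Schwarz, each norm on the right sums over $w$ to at most $\sqrt{|W|}$.
Summing Eq.~\eqref{eq:hybrid} thus yields $\alpha|W|\le(2T+1)\sqrt{|W|}$.
\end{proof}

\section{Lower bound from one hidden entry}
\label{sec:main}

We now make Eq.~\eqref{eq:idea} precise.
We add a background value $1/s$ at every candidate position, so that the position oracle reveals nothing, and we cancel it on the right-hand side.

\begin{theorem}[Lower bound in $\kappa$ and $s$]
\label{thm:main}
    For every constant error $0<\epsilon<\sqrt2$, Problem~\ref{prob:qls} requires $\Omega(\kappa\sqrt s)$ queries.
    More precisely, let $\ell:=\lceil 4/(2-\epsilon^2)\rceil$, $s\ge2$ and $\kappa\ge4\ell$.
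    Then a solver making $T$ queries satisfies
    \begin{align}
    \label{eq:bound}
        2T+1\ge\frac{\kappa\sqrt{s-1}}{8\ell^2}.
    \end{align}
\end{theorem}

\begin{proof}
Put $r:=\lfloor\kappa/(4\ell)\rfloor\ge\kappa/(8\ell)$, $K:=\ell r$ and $W:=[r^2]\times[s-1]$.
For $w\in W$, consider the following system in the unknowns $y_i$ and $z_{i,j}$:
\begin{align}
\label{eq:system}
\begin{aligned}
    y_i&=1 &&\text{for } i\in[r^2],\\
    \Big(\frac1s-\delta_{(i,j),w}\Big)y_i+\frac{z_{i,j}}{K}&=\frac1s &&\text{for }(i,j)\in W.
\end{aligned}
\end{align}
Call its matrix $A_w$ and its normalized right-hand side $\ket b$.
(Multiplying $A_w$ by $sK$ makes all entries integers, and changes neither the condition number nor the solution state.)

We first check that this is a valid input.
Each equation contains at most two unknowns and each unknown occurs in at most $s$ equations, so $A_w$ is $s$-sparse.
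In block form,
\begin{align}
    A_w=\begin{pmatrix}I&0\\B_w&I/K\end{pmatrix},
    \qquad
    A_w^{-1}=\begin{pmatrix}I&0\\-KB_w&KI\end{pmatrix}.
\end{align}
The columns of $B_w$ have disjoint supports, and each has squared length $(s-1)/s^2$ or $(s^2-s-1)/s^2$.
Hence $\norm{B_w}\le1$.
Separating the diagonal from the off-diagonal block gives $\norm{A_w}\le2$ and $\norm{A_w^{-1}}\le2K$, so the condition number is at most $4K\le\kappa$.

Next, the solution of Eq.~\eqref{eq:system} is $y_i=1$ and $z_{i,j}=K\delta_{(i,j),w}$.
Let $\ket w$ be the basis vector of the coordinate $z_w$, and let $\ket u$ be the uniform superposition of the $r^2$ coordinates $y_i$.
Then
\begin{align}
\label{eq:solution}
    \ket{x}=\frac{\ell\ket w+\ket u}{\sqrt{\ell^2+1}}.
\end{align}
By the choice of $\ell$, the output $\ket{\tilde x}$ of the solver obeys
\begin{align}
\label{eq:overlap}
    \frac2\ell\le1-\frac{\epsilon^2}{2}\le\operatorname{Re}\braket{x|\tilde x}\le\lvert\braket{w|\tilde x}\rvert+\frac1\ell.
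\end{align}
Measuring it in the computational basis therefore returns $w$ with probability at least $1/\ell^2$.

Finally, neither $\ket b$ nor the set of non-zero positions of $A_w$ depends on $w$.
All instances can thus share one position oracle and one circuit for $\ket b$, which we regard as part of the algorithm.
Let $A_0$ be the matrix of Eq.~\eqref{eq:system} with the $\delta$ term deleted.
Then $A_w$ differs from $A_0$ in one entry, which lies in row $w$.
Lemma~\ref{lem:hybrid} with $\alpha=1/\ell$ gives $2T+1\ge r\sqrt{s-1}/\ell$, and Eq.~\eqref{eq:bound} follows.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the $\Omega(\kappa\sqrt s)$ bound from a system that can be solved by one substitution.
The range of errors is the largest possible, because any fixed state is within distance $\sqrt2$ of $\ket x$ after a choice of global phase.
For all $\epsilon\le4/5$ we have $\ell=3$, and the bound reads $2T+1\ge\kappa\sqrt{s-1}/72$.

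The proof is insensitive to the usual variations of the model.
It charges only for value queries, so it holds with a column position oracle too, and whether or not position oracles may list zeros.
It also covers a mixed output $\rho$ with $\bra x\rho\ket x\ge4/\ell^2$, for any fixed integer $\ell\ge2$.
In that case Eq.~\eqref{eq:overlap} is replaced by $2/\ell\le\norm{\sqrt\rho\ket x}\le\norm{\sqrt\rho\ket w}+1/\ell$.
This includes solvers that succeed only with constant probability, with or without a success flag.
If the condition number is required to equal $\kappa$, append a diagonal entry $\norm{A_w}/\kappa$ on a new coordinate where $b$ vanishes.
This entry is independent of $w$, because the matrices $A_w$ differ only by a relabeling of coordinates.

History states remain useful for two purposes that lie outside the theorem.
First, they give instances of dimension $\Theta(\kappa s)$, whereas ours, like those of Ref.~\cite[Proposition 3.1]{DF}, have dimension $\Theta(\kappa^2s)$.
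The theorem of Ref.~\cite{MKBR} places no restriction on the dimension.
Second, they give the factor $\log(1/\epsilon)$ of Refs.~\cite{Patel,BHK,BRSL}.
Our instances cannot do so, since exact search~\cite{BHMT} finds $w$ with $O(\kappa\sqrt s)$ queries, after which the state~\eqref{eq:solution} is known exactly.
It would be interesting to find an equally elementary instance for the joint bound.

\appendix

\section{Positive-definite variant}
\label{app:pd}

Problem~\ref{prob:qls} allows any invertible matrix, while Ref.~\cite[Proposition 3.1]{DF} proves the bound for positive-definite ones.
That case needs no expander either: it suffices to hide one entry together with its mirror image.

\begin{theorem}[Lower bound for positive-definite matrices]
    Let $s\ge2$, $\kappa\ge2$ and $0<\epsilon\le1/10$.
    An algorithm that solves Problem~\ref{prob:qls} for all real symmetric positive-definite matrices with $T$ queries satisfies $2T+1\ge\kappa\sqrt{s-1}/90$.
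\end{theorem}

\begin{proof}
Put $n:=\lceil\kappa^2/36\rceil$ and $W:=[n]\times[s-1]$, and label the coordinates by $[n]\cup W$.
Let $\ket b$ be uniform on $[n]$.
For $w=(i,j)\in W$, define
\begin{align}
    E_w:=\ketbra{i}{w}+\ketbra{w}{i},
    \qquad
    A_0:=I-\eta\sum_{v\in W}E_v,
    \qquad
    A_w:=A_0-\lambda E_w.
\end{align}
These matrices are symmetric and $s$-sparse.

First take $\eta=0$ and $\lambda=(\kappa-1)/(\kappa+2)\ge1/4$.
The eigenvalues of $A_w$ lie in $\{1,1\pm\lambda\}$, so $A_w$ is positive definite with condition number $(2\kappa+1)/3<\kappa$.
The solution is proportional to
\begin{align}
    \lambda\ket w+\ket i+(1-\lambda^2)\sum_{i'\in[n]\setminus\{i\}}\ket{i'}.
\end{align}
The last term has norm at most $1$, because $1-\lambda^2\le2(1-\lambda)\le6/\kappa$ and $n-1\le\kappa^2/36$.
Hence $\braket{w|x}\ge\lambda/\sqrt{2+\lambda^2}>1/6$.

The bounds on the smallest eigenvalue, the condition number and $\braket{w|x}$ are all strict, and $W$ is finite.
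By continuity they still hold for every $w$ when $\lambda$ and $\eta$ are moved to sufficiently close positive dyadic rationals.
The matrices $A_w$ then have a common support, and so can share a position oracle.
The output of the solver has $\lvert\braket{w|\tilde x}\rvert\ge1/6-1/10=1/15$.
The $E_w$ have pairwise disjoint supports, so Lemma~\ref{lem:hybrid} gives $2T+1\ge\sqrt{n(s-1)}/15\ge\kappa\sqrt{s-1}/90$.
\end{proof}

\end{document}
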